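# TWO-STAGE STOCHASTIC INTEGER PROGRAMS WITH FIXED RECOURSE IN FIXED DIMENSION: POLYNOMIAL ALGORITHMS FOR GRID AND SAMPLED SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded two-stage stochastic programs with general mixed-integer variables in both stages and a deterministic recourse matrix. The numbers of first-stage integer variables, second-stage variables and constraints, and random parameters are fixed. The number of scenarios is arbitrary, and all coefficients are encoded in binary. Suppose that the costs, the technology matrix and the right-hand side depend affinely on an integer random vector with entries at most $R$ in absolute value. We solve such problems exactly in time polynomial in $R$ and the input size. This extends Lenstra's theorem to distributions whose support is an equally spaced grid. The proof shows that optimal integer recourse decisions for all scenarios are generated by a bounded number of integer vectors, with coefficients polynomial in $R$. For a deterministic technology matrix, we also solve in polynomial time, with high probability, instances whose scenarios are sampled uniformly from an exponentially large grid. For arbitrary lists of scenarios, we prove NP-hardness with one first-stage variable, two second-stage variables, and only the right-hand side random.

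**Key words.** Two-stage stochastic integer programs, fixed recourse, fixed dimension, flatness theorem, decision rules

## 1. Introduction.

We ask when a two-stage stochastic integer program (SIP) with few variables per stage can be solved in polynomial time. For one scenario, Lenstra's theorem [13] gives a polynomial algorithm whatever the size of the coefficients. For many scenarios it does not apply, because each scenario contributes its own integer variables. Decomposition methods keep the scenarios apart, but their convergence bounds grow with the range of the first-stage variables. For general integer variables, that range is exponential in the input size.

Let $\omega^1,\dots,\omega^m$ be scenarios with probabilities $p_1,\dots,p_m>0$. The problem is

$$\min\Big\{c^\top x+\sum_{i=1}^m p_i f(x,\omega^i)\ :\ x\in X\Big\},\qquad X:=\{x\in\mathbb Z^{k_1}\times\mathbb R^{n_1-k_1}:Ax\le b\},\tag{1.1}$$

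where

$$f(x,\omega)=\min\{g(\omega)^\top y\ :\ Wy\le r(\omega)-T(\omega)x,\ \ y\in\mathbb Z^{k_2}\times\mathbb R^{n_2-k_2}\}.\tag{1.2}$$

The recourse matrix $W$ has $t$ rows, which include any bounds on $y$. We set $f(x,\omega)=+\infty$ if (1.2) is infeasible, so relatively complete recourse is not required. Our assumptions are as follows.

- **(A1)** All data are rational and encoded in binary, and the scenarios are listed explicitly.
- **(A2)** The polyhedron $\{x:Ax\le b\}$ is bounded, and $\{y:Wy\le0\}=\{0\}$.
- **(A3)** The matrix $W$ is deterministic. Each scenario is a vector $\omega\in\mathbb Z^d$ with $\omega_1=1$, and $g,T,r$ are linear functions of $\omega$.
- **(A4)** The numbers $n_2$, $t$ and $d$ are fixed.

Assumption (A3) is the usual model of fixed recourse. The coordinate $\omega_1$ carries the constant terms, so the data are affine in the random parameters $\omega_2,\dots,\omega_d$. We write $L$ for the input size and $R:=\max_i\|\omega^i\|_\infty$. Constants may depend on $n_2,t,d$.

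If the scenarios are all the points of an equally spaced grid, we can arrange that $R\le m$, because the origin and spacing of the grid can be absorbed into $g,T,r$. The probabilities remain arbitrary.

The deterministic equivalent formulation (DEF) of (1.1) has one copy of $y$ per scenario, and hence $k_1+mk_2$ integer variables. We prove three results under (A1)–(A4).

1. Problem (1.1) reduces to $O(R^{C})$ mixed-integer programs in $x$ and $K$ further integer variables, where $C$ and $K$ are constants. For fixed $k_1$, it is therefore solvable in time polynomial in $R$ and $L$ (Theorem 3.1).
2. Suppose that $k_1$ is fixed, $T$ is deterministic, and the scenarios are drawn independently and uniformly from the integer points of a box given in binary. Then the sampled problem is solved exactly, with probability at least $1-\delta$, in time polynomial in $L$ and $1/\delta$ (Theorem 4.2).
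3. For arbitrary scenarios and unrestricted $R$, the problem is NP-hard even if $n_1=1$, $n_2=2$, $t=4$ and only $r$ is random (Theorem 5.1).

Section 5 also shows that the first result fails, unless P = NP, if $W$ may be random or if $t$ or $d$ is not fixed. Our polynomials have large degree, and we make no claim of practical efficiency.

**1.1. Literature Review.** Schultz et al. [18] and Ahmed et al. [1] give finite algorithms for integer recourse, based on enumeration and on branch-and-bound. Gade et al. [8] use parametric Gomory cuts for binary first stages. Zhang and Küçükyavuz [22], whose paper is our starting point, extend this approach to general integer first stages and allow all second-stage data to be random. Their iteration bound is a sum over the integer points of the master problem. Van der Laan and Romeijnders [21] prove convergence of a Benders method with mixed-integer variables in both stages. None of these analyses gives a polynomial bound in fixed dimension. Our results show that, on grids, three of the four kinds of random data in [22] are compatible with such a bound. The exception is the recourse matrix.

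A second line of work bounds the matrix entries. It begins with Hemmecke and Schultz [9] and includes Klein [11]. Cslovjecsek et al. [4], Eisenbrand and Rothvoss [6] and Ligthart [14] allow large technology matrices and obtain fixed-parameter algorithms. Their parameters include the largest entry $\Delta$ of the integral recourse matrices. The bound in [14], for example, contains a factor $2^{O((\sqrt t\Delta)^t n_1)}$, which is doubly exponential in the encoding length of $\Delta$. These algorithms accept arbitrary scenario lists and random $W$. We restrict both, and in return obtain polynomial dependence on $\log\Delta$. To our knowledge, this was not known even for two integer recourse variables with a right-hand side on a grid.

Kannan [10] and Eisenbrand and Shmonin [7] study integer programs in fixed dimension with a varying right-hand side. They partition the right-hand sides into polynomially many regions, each with its own flat direction, and recurse on lattice hyperplanes. We use the same type of recursion. However, scenarios in different regions need different auxiliary integer variables, so polynomially many regions are too many for (1.1). Our main step reduces their number to a constant.

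On the negative side, an arbitrary list of technology coefficients encodes simultaneous Diophantine approximation [12], and random recourse matrices give strong NP-hardness; see [4] for both facts. Nguyen and Pak [15, 16] prove that $\exists\forall\exists$ integer programs are NP-hard in fixed dimension. In [15] the number of inequalities is unbounded, and in [16] the universal quantifier ranges over exponentially many points. Theorem 5.1 needs neither feature. Like [16], it uses continued fractions.

Finally, our algorithms combine two devices familiar from approximations in adaptive optimization: a finite menu of recourse actions [2] and decision rules with integer values [3]. In our setting they lose nothing.

## 2. A Decomposition Algorithm with Integer Decision Rules.

We first study how optimal second-stage solutions vary with the scenario when $x$ is held fixed. We then use this structure to optimize over $x$.

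**2.1. Common Flat Directions.** A *linear family* is a collection of feasible programs

$$P(\zeta):\quad\min\{g(\zeta)^\top y:\ Wy\le h(\zeta),\ y\in\mathbb Z^k\times\mathbb R^{n-k}\},\qquad\zeta\in S.\tag{2.1}$$

Here $S\subset\mathbb Z^e$ is finite, $\zeta_1=1$ on $S$, and $g,h$ are linear maps with real coefficients. The matrix $W\in\mathbb Q^{t\times n}$ satisfies $\{y:Wy\le0\}=\{0\}$, and $n\le n_2$. For $y\in\mathbb R^n$, let $\bar y$ denote its first $k$ components.

The family is *tie-free* if every $P(\zeta)$ has a unique optimal solution $y(\zeta)$. We can always make it so. The feasible set of $P(\zeta)$ is a finite union of polytopes, so its convex hull is a polytope. Choose a vector $g^0$ that is not orthogonal to any difference of two distinct vertices of any of these hulls, and replace $g(\zeta)$ by $g(\zeta)+\epsilon\zeta_1g^0$. For small $\epsilon>0$, each program then has a unique optimum, and this point is also optimal for the original costs.

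Let $D\ge1$. A linear form $\ell$ is *$D$-balanced* on a set if $|\ell(z)|\le D|\ell(z')|$ for all $z,z'$ in the set. The first lemma says that a form has only a bounded number of scales on a grid, however large or small its coefficients are.

**LEMMA 2.1.** *Let $R\ge 1$, let $S\subset\mathbb Z^e\setminus\{0\}$ satisfy $\|z\|_\infty\le R$ for all $z\in S$, and let $\ell$ be a real linear form. Then $S$ can be partitioned into at most $e$ sets on each of which $\ell$ is $(eR)^e$-balanced.*

*Proof.* Put $V_0=\{0\}$. While $S\not\subset V_{j-1}$, choose $z^j\in S\setminus V_{j-1}$ minimizing $|\ell|$, and let $V_j$ be the span of $z^1,\dots,z^j$. The sets $S_j=S\cap(V_j\setminus V_{j-1})$ partition $S$, and there are at most $e$ of them.

Let $z\in S_j$. The choice of $z^j$ gives $|\ell(z)|\ge|\ell(z^j)|\ge\dots\ge|\ell(z^1)|$. Write $z=\sum_{l\le j}\mu_lz^l$. Cramer's rule, applied to a nonsingular $j\times j$ submatrix of the integer matrix $[z^1\cdots z^j]$, gives $|\mu_l|\le j!R^j$. Hence

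$$|\ell(z^j)|\le|\ell(z)|\le j\cdot j!\,R^j|\ell(z^j)|\le(eR)^e|\ell(z^j)|.\qquad\square$$

The *width* of a nonempty compact convex set $Q\subset\mathbb R^k$ along $a$ is $\max_{z\in Q}a^\top z-\min_{z\in Q}a^\top z$. Its *lattice width* is the infimum of these widths over $a\in\mathbb Z^k\setminus\{0\}$. We use two known facts.

- **Flatness theorem** (see [7, Theorem 2.1]). There is an integer $F\ge1$, depending only on $n_2$, such that every nonempty compact convex subset of $\mathbb R^k$, $1\le k\le n_2$, without integer points has lattice width at most $F$.
- **Width directions** [7, Lemma 3.2]. Let $M$ be a rational matrix with a fixed number of columns and $\{z:Mz\le0\}=\{0\}$. One can compute in polynomial time a set of primitive integer vectors such that, for every real $h$, the polytope $\{z:Mz\le h\}$ is empty or attains its lattice width along one of them.

By Fourier–Motzkin elimination, the projections onto $\mathbb R^k$ of all polytopes $\{z:h'\le Wz\le h''\}$ are described by one matrix $M$ that depends only on $W$ and $k$. Let $\mathcal A(W)$ be its set of width directions. Put $\kappa:=3n_2F$.

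A *basis* is a set $B$ of $n$ linearly independent rows of $W$. Its basic solution, slacks and multipliers are

$$v(\zeta)=W_B^{-1}h_B(\zeta),\qquad\beta(\zeta)=h(\zeta)-Wv(\zeta),\qquad\lambda(\zeta)=-(W_B^{\top})^{-1}g(\zeta).$$

All three are linear in $\zeta$. We call $\beta_i$ ($i\notin B$) and $\lambda_i$ ($i\in B$) the $t$ *forms of $B$*. The basis is *optimal* for $\zeta$ if these forms are nonnegative at $\zeta$. Every $\zeta\in S$ has an optimal basis, because the linear relaxation of $P(\zeta)$ is over a nonempty polytope.

**LEMMA 2.2.** *Consider a tie-free linear family with $k\ge1$. Suppose that a basis $B$ is optimal for all $\zeta\in S$ and that its forms are $D$-balanced on $S$. Then a single vector $a\in\mathcal A(W)$ satisfies*

$$|a^\top\bar y(\zeta)-a^\top\bar v(\zeta)|\le\kappa D\qquad\text{for all }\zeta\in S.$$

*Proof.* Let $z(\zeta)=y(\zeta)-v(\zeta)$. Then $Wz(\zeta)\le\beta(\zeta)$, and $\beta_i=0$ for $i\in B$. So the integrality gap

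$$\gamma(\zeta):=g(\zeta)^\top z(\zeta)=\sum_{i\in B}\lambda_i(\zeta)\big(-W_iz(\zeta)\big)$$

is a sum of nonnegative terms. Choose $\zeta^*\in S$ with the largest gap, and define the polytope

$$Q=\big\{z\in\mathbb R^n:\ Wz\le\beta(\zeta^*),\ \ \lambda_i(\zeta^*)(-W_iz)\le\gamma(\zeta^*)/n\ \text{ for } i\in B\big\}.$$

It contains $0$. For every $\zeta\in S$, balance gives $Wz(\zeta)\le D\beta(\zeta^*)$ and

$$\lambda_i(\zeta^*)\big(-W_iz(\zeta)\big)\le D\lambda_i(\zeta)\big(-W_iz(\zeta)\big)\le D\gamma(\zeta)\le D\gamma(\zeta^*),\qquad i\in B.$$

Therefore

$$z(\zeta)/(nD)\in Q\qquad\text{for all }\zeta\in S.\tag{2.2}$$

Every point of $v(\zeta^*)+Q$ satisfies the inequalities of $P(\zeta^*)$ and costs no more than $y(\zeta^*)$. Since that optimum is unique, the projection $Q'$ of $v(\zeta^*)+Q$ onto $\mathbb R^k$ contains at most one integer point.

We claim that $Q'$ has lattice width at most $3F$. This is clear if $Q'$ is a single point or has no integer point. Otherwise, let $z^0$ be its integer point and let $w\in Q'$ be farthest from $z^0$. The set $w+\frac13(Q'-w)$ lies in $Q'$ and within distance $\frac23\|w-z^0\|$ of $w$. It therefore has no integer point, and the flatness theorem proves the claim.

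After adding redundant bounds, $Q$ has the form $\{z:h'\le Wz\le h''\}$. Hence its projection has width at most $3F$ along some $a\in\mathcal A(W)$. Since $0\in Q$, (2.2) gives $|a^\top\bar z(\zeta)|\le3nFD\le\kappa D$. $\square$

**2.2. Integer Decision Rules.** A primitive vector $a\in\mathbb Z^k$ is the first row of a unimodular matrix, computable in polynomial time. After the corresponding change of the integer variables, $a^\top\bar y$ is the first variable. To *eliminate* it means to fix it, in each $P(\zeta)$, at its optimal value $a^\top\bar y(\zeta)$.

The remaining programs have $k-1$ integer variables and unique optima. They share a matrix $W'$, the transformed $W$ without its first column, and $\{y:W'y\le0\}=\{0\}$. Suppose that $a^\top\bar y(\zeta)$ is a linear function of $\zeta$ plus an integer $\eta(\zeta)$. Then the remaining programs form a tie-free linear family with parameter $(\zeta,\eta(\zeta))$.

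**THEOREM 2.3.** *Consider a linear family with $\|\zeta\|_\infty\le R$ on $S$. Define $R_0=R$ and*

$$R_{j+1}=\kappa\big((e+j)R_j\big)^{e+j}+(e+j)R_j.$$

*There are matrices $U_1,\dots,U_N\in\mathbb Z^{k\times(e+k)}$, with $N=(2(e+k))^{tk}$, such that every $P(\zeta)$ has an optimal solution with*

$$\bar y=U_s\binom{\zeta}{\eta}\qquad\text{for some }s\le N\text{ and }\eta\in\mathbb Z^k\text{ with }\|\eta\|_\infty\le R_k.$$

For fixed dimensions, $R_k$ is a polynomial in $R$. Neither $N$ nor $R_k$ depends on the coefficients of $W$, $g$ or $h$.

*Proof.* Make the family tie-free and use induction on $k$. For $k=0$ there is nothing to prove.

Let $k\ge1$. Partition $S$ into at most $2^t$ sets, each with a common optimal basis. In each set, apply Lemma 2.1 to the $t$ forms of that basis and take the common refinement. This gives at most $(2e)^t$ classes, each satisfying the hypotheses of Lemma 2.2 with $D=(eR)^e$.

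Fix a class and its vector $a$. Write $a^\top\bar v(\zeta)=\alpha^\top\zeta$ with $\alpha\in\mathbb R^e$, and round $\alpha$ down componentwise. The integer

$$\eta_1(\zeta):=a^\top\bar y(\zeta)-\lfloor\alpha\rfloor^\top\zeta$$

satisfies $|\eta_1(\zeta)|\le\kappa(eR)^e+eR=R_1$.

Eliminate $a^\top\bar y$. The resulting family has $k-1$ integer variables and parameters $(\zeta,\eta_1)\in\mathbb Z^{e+1}$ of norm at most $R_1$. By induction, the optimal values of its integer variables are given by one of $(2(e+k))^{t(k-1)}$ integer linear maps of $(\zeta,\eta_1,\dots,\eta_k)$, with all $|\eta_j|\le R_k$. The eliminated variable equals $\lfloor\alpha\rfloor^\top\zeta+\eta_1$, which is also such a map. Undoing the unimodular change of variables preserves this form. Summing over the classes gives at most $N$ matrices. $\square$

**Example 1.** Let $f(x,\omega)=\min\{y\in\mathbb Z:y\ge(\tau_1+\tau_2\omega_2)x\}$ for $\omega_2=0,\dots,R$, with an inactive upper bound on $y$. Put $u_j=\lfloor\tau_jx\rfloor$. The optimal recourse is $u_1+u_2\omega_2+\eta$ with $0\le\eta\le R+1$. So two large integers determine all $R+1$ recourse decisions up to small corrections, whatever the size of $\tau_1$, $\tau_2$ and $x$.

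**2.3. A Menu Based Decomposition Algorithm.** As Example 1 shows, the matrices $U_s$ depend on $x$. We therefore treat their entries as additional first-stage variables. It remains to choose $s$ and $\eta$ for every scenario without trying exponentially many combinations.

Let $K$ be a constant. A *menu* for scenario $i$ is a list $\mathcal M_i$ of affine maps $\mathbb Z^K\to\mathbb Z^{k_2}$ with integer coefficients. The menus are *exact at $x$* if there is one $u\in\mathbb Z^K$ with the following property: for every $i$, some map in $\mathcal M_i$ sends $u$ to the integer part $\bar y$ of an optimal solution of (1.2) at $(x,\omega^i)$.

Write $T(\omega)=\sum_j\omega_jT^j$. The second stage depends on $x$ only through $\tau(x):=(T^1x,\dots,T^dx)\in\mathbb R^{td}$.

We complete each map in $\mathcal M_i$ to at most $2^t$ *rules*. Choose $n_2-k_2$ rows that form a nonsingular matrix on the continuous columns of $W$, and solve these rows of (1.2), at equality, for the continuous variables. In the pure integer case the map is already a rule. A rule gives $y$ as an affine function of $(\tau,u)$.

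**Algorithm 1:** Optimization over given menus

1. For every scenario, form the $t$ constraint slacks of each of its rules and the cost difference of each pair of its rules. These are affine functions of $(\tau,u)\in\mathbb R^{td+K}$.
2. List all patterns of signs in $\{-,0,+\}$ that these functions take simultaneously.
3. Discard each pattern in which some scenario has no rule with all slacks nonnegative. For each remaining pattern, let $y^i$ be a cheapest such rule for scenario $i$, and solve the master problem

$$\begin{aligned}\min\quad&c^\top x+\sum_{i=1}^m p_i\,g(\omega^i)^\top y^i(\tau(x),u)\\ \text{s.t.}\quad&Wy^i(\tau(x),u)\le r(\omega^i)-T(\omega^i)x,\qquad i=1,\dots,m,\\&x\in X,\quad u\in\mathbb Z^K.\end{aligned}\tag{2.3}$$

4. Return the best solution found. If there is none, report infeasibility.

**LEMMA 2.4.** *Assume (A1)–(A4), and let the menus have $M$ maps in total. Algorithm 1 forms $O(M^{2(td+K)})$ master problems, in time polynomial in $L$ and the encoding length of the menus. Every feasible solution of a master problem gives a feasible solution of the DEF with the same cost. If the menus are exact at an optimal solution $x^*$ of (1.1), the returned solution is optimal.*

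*Proof.* There are $O(M^2)$ affine functions in the fixed dimension $td+K$, so they have $O(M^{2(td+K)})$ sign patterns [5]. We list these by inserting one function at a time and testing each extension of a pattern by linear programming. A pattern determines which rules are feasible and how their costs are ordered, so Step 3 is well defined.

If $(x,u)$ is feasible in (2.3), each $y^i(\tau(x),u)$ satisfies the constraints of scenario $i$, and its first $k_2$ components are integers. This gives a solution of the DEF with the same cost.

Now let $u^*$ witness exactness at $x^*$. Once an optimal integer part is fixed, (1.2) is a linear program over a nonempty polytope and has an optimal vertex. Hence, at $(\tau(x^*),u^*)$, every scenario $i$ has a feasible rule of cost $f(x^*,\omega^i)$. The rules selected for the sign pattern of this point are feasible there and cost no more. So the corresponding master problem attains the optimal value of (1.1). $\square$

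## 3. Polynomial Running Time on Grids.

Take $N$ and $R_{k_2}$ from Theorem 2.3 with $e=d$ and $k=k_2$. Let $u$ collect the $K=Nk_2(d+k_2)$ entries of $U_1,\dots,U_N$, and define

$$\mathcal M_i=\Big\{u\mapsto U_s\binom{\omega^i}{\eta}\ :\ 1\le s\le N,\ \ \eta\in\mathbb Z^{k_2},\ \ \|\eta\|_\infty\le R_{k_2}\Big\}.\tag{3.1}$$

**THEOREM 3.1.** *Under (A1)–(A4), Algorithm 1 with the menus (3.1) solves (1.1) exactly. It uses $O(R^C)$ master problems, each in $x$ and $K$ further integer variables, where $C$ and $K$ depend only on $n_2,t,d$. If $k_1$ is also fixed, it runs in time polynomial in $R$ and $L$. In particular, it then runs in polynomial time when the scenarios are all the points of an equally spaced grid.*

*Proof.* Let $x\in X$ be feasible for all scenarios. The map $h(\omega)=r(\omega)-T(\omega)x$ is linear in $\omega$, so the second-stage programs form a linear family. By Theorem 2.3, the menus are exact at $x$. If (1.1) is feasible, it has an optimal solution by (A2), and Lemma 2.4 shows that the algorithm finds one. If (1.1) is infeasible, so is every master problem.

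After merging equal scenarios, $m\le(2R+1)^{d-1}$. Thus $M\le mN(2R_{k_2}+1)^{k_2}$ is polynomial in $R$, and Lemma 2.4 bounds the number of master problems. Each has $k_1+K$ integer variables. For fixed $k_1$, it is solvable in polynomial time, whatever the number of continuous variables and constraints [13, Section 5]. For a full grid, $R\le m\le L$. $\square$

Because the menus are exact at every feasible $x$, they also give a formulation of the expected recourse function with far fewer integer variables than the DEF.

**COROLLARY 3.2.** *Under (A1)–(A4), the set $\{(x,\theta):x\in X,\ \theta\ge\sum_ip_if(x,\omega^i)\}$ has a mixed-integer linear formulation with $O(\log 2R)$ auxiliary variables, computable in time polynomial in $R$ and $L$.*

*Proof.* For a given $x$, the matrix $U_s$ only has to solve $U_s\binom{\omega^i}{\eta^i}=\bar y^i$ for the scenarios that use it. By (A2), this system of linear Diophantine equations has size polynomial in $L$. It therefore has an integer solution of polynomial size [17, Chapter 5]. So we may impose on $u$ a bound of polynomial encoding length, independent of $x$.

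For each sign pattern retained in Step 3, take this bound, the constraints of (2.3), and the inequality $\theta\ge\sum_ip_ig(\omega^i)^\top y^i(\tau(x),u)$. By the proof of Lemma 2.4, the required set is the projection of the union of these $O(R^C)$ systems.

Label the systems by binary strings of length $O(\log2R)$, repeating systems so that every string is used. Introduce a binary vector of that length. Relax each system by a large multiple of the Hamming distance between this vector and its label. Since $x$ and $u$ are bounded, a multiplier of polynomial encoding length suffices. $\square$

## 4. A Decomposition Algorithm for Sampled Scenarios.

We now let $R$ be exponentially large and draw the scenarios at random, as in sample average approximation. The first step is to replace Lemma 2.1. The replacement must hold for all linear forms at once, because the relevant forms depend on an optimal $x$, which depends on the sample.

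We use the discrete John theorem [20, Theorem 1.6] in the following form. There is an integer $c_e\ge1$ such that, for every origin-symmetric convex body $E\subset\mathbb R^e$, some invertible linear change of coordinates maps $E\cap\mathbb Z^e$ into a box

$$\Pi=\{z\in\mathbb Z^e:|z_j|\le H_j\text{ for all }j\},\qquad H_j\in\mathbb Z_+,\qquad|\Pi|\le c_e|E\cap\mathbb Z^e|.$$

**LEMMA 4.1.** *Let $E\subset\mathbb R^e$ be an origin-symmetric convex body, $\psi\ge1$ and $0<\delta<1$. Let $S_1,\dots,S_m$ be independent random subsets of $E\cap\mathbb Z^e$ with $\Pr[z\in S_i]\le\psi/|E\cap\mathbb Z^e|$ for all $z$ and $i$. Put*

$$\Theta=e(e+1)(c_em\psi)^e/\delta,\qquad D=3(e\Theta)^e.$$

*With probability at least $1-\delta$, the following holds. For every $I\subset\{1,\dots,m\}$, every choice of $z^i\in S_i$ ($i\in I$) and every linear form $\ell$, the set $I$ can be partitioned into at most $2e$ classes such that $\ell$ is $D$-balanced on the points of each class.*

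*Proof.* Work in the coordinates of $\Pi$, so that $\Pr[z\in S_i]\le c_e\psi/|\Pi|$. Call coordinate $j$ *long* if $H_j\ge\Theta$, and *short* otherwise.

Fix a long $j$ and a tuple $(w^1,\dots,w^e)\in\Pi^e$. Deleting coordinate $j$ leaves $e$ vectors in $\mathbb R^{e-1}$. They satisfy a linear dependence $\mu$ with $\|\mu\|_\infty=1$, which we choose as a function of these shortened vectors only. Call the tuple *$j$-bad* if

$$\Big|\sum_{s=1}^e\mu_sw^s_j\Big|\le eH_j/\Theta.$$

Fix all entries except one $w_j^s$ with $|\mu_s|=1$. Of its $2H_j+1$ values, at most $2eH_j/\Theta+1\le(2e+1)H_j/\Theta$ make the tuple bad. So the $j$-bad tuples form a fraction at most $(e+1)/\Theta$ of $\Pi^e$.

For distinct $i_1,\dots,i_e$, independence shows that $S_{i_1}\times\dots\times S_{i_e}$ contains a $j$-bad tuple with probability at most $(c_e\psi)^e(e+1)/\Theta$. There are at most $em^e$ choices of $j,i_1,\dots,i_e$. Hence, with probability at least $1-\delta$, none of these events occurs. Assume this from now on.

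Write $\ell(z)=\sum_j\ell_jz_j$, and let $\ell'$ be the sum over the short coordinates. Let $\Lambda$ be the maximum of $|\ell_j|H_j$ over long $j$, with $\Lambda=0$ if there is none. Then $|\ell-\ell'|\le e\Lambda$ on $\Pi$. We form the classes in three steps.

(i) Suppose that $\Lambda>0$, attained at $j$. Any $e$ points $w^s$ with $|\ell(w^s)|\le\Lambda/\Theta$ form a $j$-bad tuple, because

$$|\ell_j|\,\Big|\sum_s\mu_sw_j^s\Big|=\Big|\sum_s\mu_s\ell(w^s)\Big|\le e|\ell_j|H_j/\Theta.$$

So at most $e-1$ indices $i$ have $|\ell(z^i)|\le\Lambda/\Theta$. Put each in a class of its own.

(ii) Put the remaining indices with $|\ell'(z^i)|\le2e\Lambda$ in one class. If $\Lambda>0$, they satisfy $\Lambda/\Theta<|\ell(z^i)|\le3e\Lambda$. If $\Lambda=0$, they satisfy $\ell(z^i)=0$. In both cases $\ell$ is $D$-balanced on the class.

(iii) All other indices satisfy $\frac12|\ell'(z^i)|\le|\ell(z^i)|\le\frac32|\ell'(z^i)|$. Their short coordinates form nonzero integer vectors of norm less than $\Theta$. Lemma 2.1, applied to $\ell'$, splits them into at most $e$ classes on which $\ell$ is $D$-balanced.

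There are at most $(e-1)+1+e=2e$ classes in total. $\square$

For the rest of this section, $T$ is deterministic and the scenarios lie in a box

$$\Gamma=\{\omega\in\mathbb Z^d:\ \omega_1=1,\ |\omega_l|\le\bar R_l\text{ for }l\ge2\}.$$

The positive integers $\bar R_l$ are encoded in binary and counted in $L$. Rounding $\alpha$, as in Theorem 2.3, would now cause an exponentially large error. Instead, we list all possible vectors $\alpha$ in a tree of depth $k_2$.

A node $\nu$ at depth $j$ holds a matrix $W^\nu$ with $n_2-j$ columns, of which $k_2-j$ belong to integer variables. It also holds a rational linear map $r^\nu$ on $\mathbb R^{d+j}$. The root holds $W$ and $r$. If $j<k_2$, the node has one child for each pair $(B,a)$, where $B$ is a basis of $W^\nu$ and $a\in\mathcal A(W^\nu)$.

- The edge to this child is labeled by $\alpha\in\mathbb Q^{d+j}$, where $\alpha^\top\zeta$ is the inner product of $a$ with the first $k_2-j$ components of $(W_B^\nu)^{-1}r_B^\nu(\zeta)$.
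- Make the unimodular change of variables for $a$, and let $w$ be the first column of the transformed matrix. The child holds the other columns and the map $(\zeta,\eta)\mapsto r^\nu(\zeta)-w\eta$.

At a leaf $\nu$, these changes of variables compose to a unimodular matrix $V^\nu$ that maps the $k_2$ eliminated values to $\bar y$. The tree depends only on $W$ and $r$. It has constant depth, so it is computable in polynomial time. Let $J$ be its number of nodes.

Define integers $\rho_1,\dots,\rho_{k_2}$ recursively. Given $\phi\ge1$ and $\delta\in(0,1)$, put

$$\psi_j=3\phi\prod_{l\le j}(2\rho_l+1),\qquad\rho_{j+1}=\lceil\kappa D_j\rceil+1,$$

where $D_j$ is the value of $D$ in Lemma 4.1 for $e=d+j$, $\psi=\psi_j$ and failure probability $\delta/J$. All these numbers are polynomially bounded in $L$, $\phi$ and $1/\delta$.

Let $\nu$ be a node reached along the labels $\alpha^1,\dots,\alpha^j$. Define the origin-symmetric convex body $E^\nu$ of all $(\omega,\eta_1,\dots,\eta_j)\in\mathbb R^{d+j}$ with $|\omega_1|\le1$, $|\omega_l|\le\bar R_l$ for $l\ge2$, and

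$$\big|\eta_l-(\alpha^l)^\top(\omega,\eta_1,\dots,\eta_{l-1})\big|\le\rho_l,\qquad l=1,\dots,j.$$

Above each integer $\omega$, it has at most $\prod_{l\le j}(2\rho_l+1)$ integer points, which can be listed one coordinate at a time. Finally, put $N'=(4(d+k_2))^{tk_2}$.

**Algorithm 2:** Solving a sampled problem

1. Construct the tree and the numbers $\rho_l$.
2. For each $N'$-tuple of leaves $(\nu_1,\dots,\nu_{N'})$, with repetitions allowed, run Algorithm 1 with $u=(u^1,\dots,u^{N'})\in\mathbb Z^{N'k_2}$ and the menus

$$\mathcal M_i=\big\{u\mapsto V^{\nu_s}(u^s+\eta)\ :\ 1\le s\le N',\ \ \eta\in\mathbb Z^{k_2},\ \ (\omega^i,\eta)\in E^{\nu_s}\big\}.$$

3. Return the best solution found. If there is none, report infeasibility.

**THEOREM 4.2.** *Assume (A1)–(A4), with $k_1$ fixed and $T$ deterministic. After the other data are specified, let $\omega^1,\dots,\omega^m\in\Gamma$ be drawn independently, with $\Pr[\omega^i=\omega]\le\phi/|\Gamma|$ for all $i$ and $\omega$. Given $\Gamma$, $\phi$ and $\delta$, Algorithm 2 runs in time polynomial in $L$, $\phi$ and $1/\delta$, and any solution it returns is feasible. With probability at least $1-\delta$ over the sample, it solves (1.1) exactly.*

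Uniform sampling is the case $\phi=1$. Both the costs and the right-hand side may be random.

*Proof.* There are at most $J^{N'}$ tuples, the menus have polynomial size, and $u$ has constant dimension. Lemma 2.4 and [13] give the running time and feasibility.

For a node $\nu$ at depth $j<k_2$, let $S_i^\nu$ be the set of integer points of $E^\nu$ whose first $d$ coordinates equal $\omega^i$. The body $E^\nu$ does not depend on the sample, so $S_1^\nu,\dots,S_m^\nu$ are independent. Since $|E^\nu\cap\mathbb Z^{d+j}|\le3|\Gamma|\prod_{l\le j}(2\rho_l+1)$, we have

$$\Pr[\zeta\in S_i^\nu]\le\phi/|\Gamma|\le\psi_j/|E^\nu\cap\mathbb Z^{d+j}|.$$

With probability at least $1-\delta$, the conclusion of Lemma 4.1 therefore holds at all these nodes. Assume that it does.

If (1.1) is infeasible, the algorithm reports this. Otherwise, fix an optimal $x^*$ and make its family of second-stage programs tie-free. We send groups of scenarios down the tree, starting with one group at the root. A group at a node $\nu$ of depth $j$ has common integers $u_1,\dots,u_j$ and a common vector $h^0$. Each member $i$ has a point $\zeta^i=(\omega^i,\eta_1^i,\dots,\eta_j^i)\in E^\nu\cap\mathbb Z^{d+j}$ such that

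- the $l$th eliminated variable has optimal value $u_l+\eta_l^i$, for $l\le j$;
- the remaining program has constraints $W^\nu y\le r^\nu(\zeta^i)+h^0$.

At the root this holds with $h^0=-Tx^*$.

Consider a group at depth $j<k_2$. Since $\zeta_1=1$, its remaining programs form a tie-free linear family. Split the group by optimal basis, and then apply Lemma 4.1 to each of the $t$ forms of that basis. This gives at most $2^t(2(d+j))^t$ subgroups, on each of which the forms are $D_j$-balanced.

For a subgroup with basis $B$, Lemma 2.2 supplies $a\in\mathcal A(W^\nu)$. Let $\alpha$ be the label of the edge $(B,a)$. Then $a^\top\bar v(\zeta^i)=\alpha^\top\zeta^i+\alpha_0$, where the real number $\alpha_0$ comes from $h^0$ and is common to the subgroup. Set

$$u_{j+1}=\lfloor\alpha_0\rfloor,\qquad\eta_{j+1}^i=a^\top\bar y(\zeta^i)-u_{j+1}.$$

Then $|\eta^i_{j+1}-\alpha^\top\zeta^i|\le\kappa D_j+1\le\rho_{j+1}$. Eliminate $a^\top\bar y$ and replace $h^0$ by $h^0-wu_{j+1}$. The subgroup now has the required properties at the child $(B,a)$.

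At depth $k_2$ there are at most $N'$ groups. Group $s$ has a leaf $\nu_s$ and a vector $u^s$, and its members have optimal integer parts $V^{\nu_s}(u^s+\eta^i)$ with $(\omega^i,\eta^i)\in E^{\nu_s}$. So the menus of some tuple of leaves are exact at $x^*$, and Lemma 2.4 completes the proof. $\square$

## 5. Hardness Results.

We reduce from *simultaneous incongruences*. Given integers $0\le a_i<b_i$ with $b_i\ge2$, $i=1,\dots,m$, this problem asks for an integer $x$ with $x\not\equiv a_i\pmod{b_i}$ for all $i$.

It is NP-hard even when the $b_i$ are polynomially bounded in $m$ [19]. To recall why, assign the first primes to the variables of a 3-SAT formula. Forbid all residues other than $0$ and $1$ modulo each prime. For each clause, forbid the falsifying residue modulo the product of its primes.

Put $P=\prod_ib_i$ and $\bar b=\max_ib_i$. We may take $X=\{0,\dots,P\}$. All costs below are zero.

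**THEOREM 5.1.** *Under (A1)–(A4), with $R$ unrestricted, it is NP-hard to decide whether (1.1) is feasible. This holds for pure integer problems with $n_1=1$, $n_2=2$, $t=4$ and $d=4$ in which only $r$ is random.*

*Proof.* Let $G=2\bar b(2P+1)+1$. Let $\theta$ be the continued fraction $[0;G,\dots,G]$ with $m+1$ partial quotients equal to $G$, and let $s_i/q_i$ be its convergents. These numbers have polynomial encoding length. For $1\le i\le m$,

$$\gcd(s_i,q_i)=1,\qquad q_{i+1}\ge Gq_i,\qquad|q_i\theta-s_i|\le\frac1{q_{i+1}}\le\frac1{Gq_i}.$$

Choose rationals $\delta_1,\dots,\delta_m\in[0,1)$ successively so that $q_i\sum_{j\le i}\delta_j/q_j=l_i+1/b_i$ with $l_i\in\mathbb Z$. Put

$$\sigma=\sum_{j=1}^m\frac{\delta_j}{q_j}=\frac{l_m+1/b_m}{q_m}.$$

Then $q_i\sigma=l_i+1/b_i+\epsilon_i$, where $0\le\epsilon_i\le\sum_{j\ge1}G^{-j}\le2/G$. Thus the single number $\sigma$ stores all the moduli.

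Scenario $i$ has the four constraints

$$0\le y_1\le q_i-1,\qquad\frac{a_i+\frac12}{b_iq_i}\le\theta y_1-y_2+\sigma x\le\frac{a_i+b_i-\frac12}{b_iq_i}.\tag{5.1}$$

The matrices do not depend on $i$, and (A2) holds. Only three right-hand sides vary. After clearing a common denominator, they are linear in an integer vector $\omega^i\in\mathbb Z^4$ with $\omega^i_1=1$ and polynomial encoding length.

Fix $x\in X$ and let $0\le y_1\le q_i-1$. With $z=s_iy_1-q_iy_2+l_ix\in\mathbb Z$, we have

$$b_iq_i(\theta y_1-y_2+\sigma x)=b_iz+x+\epsilon,\qquad|\epsilon|=b_i\big|(q_i\theta-s_i)y_1+\epsilon_ix\big|\le\frac{\bar b(1+2P)}G<\frac12.$$

So the last two inequalities of (5.1) are equivalent to

$$a_i+1\le b_iz+x\le a_i+b_i-1.$$

Because $\gcd(s_i,q_i)=1$, the integer $z$ takes every value as $y_1$ ranges over $\{0,\dots,q_i-1\}$ and $y_2$ over $\mathbb Z$. Hence scenario $i$ is feasible if and only if $x\not\equiv a_i\pmod{b_i}$. $\square$

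Two recourse variables are needed here. Suppose that $T$ is deterministic and there is a single integer recourse variable. Some optimal $y$ is then a rounding of $(r_l(\omega)-T_lx)/W_l$ for a row $l$ with $W_l\ne0$. It lies in $\lfloor r_l(\omega)/W_l\rfloor+u_l+\{0,1,2\}$, where $u_l=\lfloor-T_lx/W_l\rfloor$. For fixed $k_1$, Lemma 2.4 therefore gives a polynomial algorithm for every list of scenarios.

The next proposition shows that the other restrictions in Theorem 3.1 are also needed. Part (i) is a version of the known hardness of random recourse [4]. Part (ii) uses the idea of [15] of selecting constraints by points on a parabola.

**PROPOSITION 5.2.** *With one integer first-stage variable and $R$ polynomial in $m$, feasibility of (1.1) is NP-hard after any one of the following relaxations of (A3)–(A4): (i) $W$ may depend linearly on $\omega$; (ii) $t$ is not fixed; (iii) $d$ is not fixed.*

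*Proof.* (i) Take $\omega^i=(1,a_i,b_i)$ and the constraints $1\le x-a_i-b_iy\le b_i-1$, $y\in\mathbb Z$.

(ii) Take $\omega^i=(1,i,i^2)$ and $H=(\bar b+1)(P+1)$. Give scenario $i$ the constraints

$$1-H(i-j)^2\le x-a_j-b_jy\le b_j-1+H(i-j)^2,\qquad j=1,\dots,m,$$

with $y\in\mathbb Z$. Only the right-hand side depends on $\omega^i$, and it does so linearly. The pair $j=i$ expresses the $i$th incongruence and forces $|y|\le P$. All other pairs then hold automatically.

(iii) Use the instance of Theorem 5.1, with $\omega^i$ consisting of $1$ followed by the $i$th unit vector of $\mathbb Z^m$. Then $R=1$. $\square$

## 6. Conclusion.

For bounded two-stage problems with fixed recourse in fixed dimension, complexity depends on how the scenarios are arranged. On a grid of polynomial size, the problem is polynomially solvable, even with random costs, technology matrix and right-hand side and with arbitrary coefficients. For a deterministic technology matrix, the same holds with high probability for uniform samples from much larger grids. For arbitrary lists, a random right-hand side alone makes the problem NP-hard. Both algorithms rest on the same fact: a bounded number of flat directions serves all scenarios at once.

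We do not know whether a cutting plane decomposition in the style of [22] can attain a polynomial bound under these assumptions, possibly after the variables $u$ are added to its master problem. We also leave open sampled technology matrices, problems with more than two stages, and the best dependence of the exponents on the dimensions.
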